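# From Skip to Plain: The Exact Worth of Skip Connections in Rectifier Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many hidden units skip connections can save in a rectifier network. Say that a net has *span* $k$ if each layer may read the $k$ layers before it, so that plain nets have span one. Consider a net with arbitrary skip connections, $T$ hidden units and at most $T$ inputs. We prove that the smallest equivalent net of span $k$ has, in the worst case,
$$\Theta\!\left(\frac{T^2}{k\log(2T/k)}\right)$$
hidden units, for every $1\le k\le T$. In particular, removing all skip connections costs $\Theta(T^2/\log T)$ units. The lower bound allows any depth and any real weights, and holds even if the gradient is only approximated in mean square. The matching transformation saves a logarithmic factor over the usual copying construction by making the net shallower. Residual nets whose connections bypass one layer are equivalent to plain nets up to a constant factor. Residual nets with an identity path through all their layers attain the full, nearly quadratic, advantage.

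## 1 Introduction

Skip connections are a standard part of deep architectures, from residual nets (He et al., 2016a,b) to densely connected nets (Huang et al., 2017). They do not enlarge the class of representable functions, since a value can always be copied from layer to layer. Their expressive benefit is therefore a matter of size. How much larger must a net become when its skip connections are removed or shortened? Can a different depth, or a different computation altogether, avoid the cost of copying?

An et al. (2017) approached these questions by transforming plain and residual nets into a common shallow form. Their size bounds for that form are much larger for residual nets. Two upper bounds do not separate two models, however, and their transformation itself fails (Section 6). In this paper we compare the architectures directly.

Our contributions are: **i)** an exact transformation of any net with $T$ units and at most $T$ inputs into a net of span $k$ with $O(T^2/(k\log(2T/k)))$ units; **ii)** a matching lower bound for an explicit function, against nets of unrestricted depth and weights; and **iii)** a proof that shortening the span from $K$ to $k$ costs a factor $\Theta(K/k)$ whenever $K\le T^{1-\varepsilon}$.

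**Notations.** We write $\sigma(t)=\max(0,t)$, applied to vectors coordinatewise, and $[n]=\{1,\dots,n\}$. The standard basis vectors are $\mathbf e_i$, and logarithms are to base two. A set $P$ has indicator function $1_P$. A polytope $P$ has support function $h_P(\mathbf u)=\max_{\boldsymbol\lambda\in P}\boldsymbol\lambda^\top\mathbf u$. Implied constants are absolute unless a subscript says otherwise.

**Organization.** Section 2 reviews earlier work. Section 3 states the main theorem and constructs the transformation, and Section 4 proves that it is optimal. Section 5 treats residual nets and other nets of limited span. Section 6 compares the architectures, and Section 7 concludes.

## 2 Related Work

Hanin and Sellke (2017) and Lin and Jegelka (2018) showed that skip connections reduce the width needed for universal approximation. Gribonval et al. (2022) showed that they leave the approximation spaces of rectifier nets unchanged. These results do not determine the number of units needed for exact representation at unrestricted depth. The folklore copying construction gives $O(T^2)$, and we know of no earlier superlinear lower bound for this transformation. The Boolean counterpart of a plain net is a synchronous circuit (Harper, 1977).

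Our lower bound combines two familiar facts. The first is that each layer multiplies the number of linear pieces along a line by a limited factor, whereas iterated sawtooth maps have exponentially many pieces (Montúfar et al., 2014; Telgarsky, 2016). The second is that a narrow layer limits the rank of the Jacobian (see Jacot, 2023). We use the first to show that many layers are needed, and the second to show that those layers must be wide.

Our upper bound uses the recent theorem that two hidden layers compute the maximum of any number of inputs (Brunck et al., 2026), in the quantitative form of Zimmermann (2026). It also uses the signed decomposition of simple polytopes due to Varchenko (1987) and Lawrence (1991). Constructing rectifier nets from decompositions of polytopes follows Bakaev et al. (2026). The resulting depth $O(T/\log T)$ parallels the theorem of Paterson and Valiant (1976) for Boolean circuits.

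## 3 Transformations of Nets with Full Skip Connections

A rectifier net of depth $m$ and **span** $k$ computes
$$
\begin{aligned}
\mathbf h_0&=\mathbf x,\\
\mathbf h_\ell&=\sigma\Big(\mathbf b_\ell+\sum_{j=\max(0,\ell-k)}^{\ell-1}W_{\ell,j}\mathbf h_j\Big),\qquad \ell\in[m],\\
f(\mathbf x)&=c+\sum_{\ell=0}^m\mathbf a_\ell^\top\mathbf h_\ell .
\end{aligned}
\tag{1}
$$
Here $\mathbf h_\ell\in\mathbb R^{w_\ell}$, and the **size** of the net is $w_1+\dots+w_m$. A net of span one is **plain**. A net of span $m$ has **full skip connections**.

As in An et al. (2017), the output may read every layer. This only strengthens our lower bounds. The nets constructed in this section have an output that reads only the last $k$ layers, so Theorem 1 holds under either convention.

**Theorem 1.** *Let $1\le k\le T$.*

*i) Every function computed by a net of size at most $T$, with at most $T$ inputs and any span, is computed by a net of span $k$ with*
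$$
\text{size } O\!\left(\frac{T^2}{k\log(2T/k)}\right)
\quad\text{and depth } O\!\left(\frac{T}{\log(2T/k)}\right).
$$

*ii) For some such function, every net of span $k$ that computes it, whatever its depth, has size*
$$
\Omega\!\left(\frac{T^2}{k\log(2T/k)}\right).
$$

Part i) is proved in Section 3.3, after three lemmas. Part ii) is proved in Section 4.

### 3.1 Two Tools

We will cut a net into blocks of $b$ consecutive units. Let $u_j$ be the total input, including the bias, that unit $j$ receives from outside its block. The block then computes a map $\mathbf u\mapsto\mathbf y$ of the form
$$
y_j=\sigma\Big(u_j+\sum_{i<j}a_{ji}y_i\Big),\qquad j\in[b].
\tag{2}
$$
The first lemma expresses this map through polytopes with few vertices, and the second reduces such polytopes to simplices. Recall that a $b$-dimensional polytope is *simple* if each vertex lies on exactly $b$ facets.

**Lemma 2.** *For every map (2), there are simple $b$-dimensional polytopes $P_0,\dots,P_b\subset\mathbb R^b$, each with at most $2^b$ vertices, such that*
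$$y_j=h_{P_j}(\mathbf u)-h_{P_0}(\mathbf u),\qquad j\in[b].$$

**Proof.** Choose $c_b,c_{b-1},\dots,c_1$ in this order so that
$$c_i>\sum_{j>i}|a_{ji}|(2c_j+1).$$
For $\mathbf c'\in\{\mathbf c,\mathbf c+\mathbf e_1,\dots,\mathbf c+\mathbf e_b\}$, let $P(\mathbf c')$ be defined by
$$
0\le\lambda_i\le c_i'+\sum_{j>i}a_{ji}\lambda_j,\qquad i\in[b].
\tag{3}
$$
By downward induction on $i$, if $\lambda_{i+1},\dots,\lambda_b$ satisfy their constraints, then the upper bound on $\lambda_i$ lies in $(0,2c_i+1]$. Hence $P(\mathbf c')$ is bounded and has nonempty interior, and the two constraints on $\lambda_i$ are never both tight.

At a vertex, exactly one constraint from each pair is therefore tight. Each of the $2^b$ choices gives a triangular system with a unique solution. Thus the polytope is simple and has at most $2^b$ vertices.

To compute its support function, first maximize $\boldsymbol\lambda^\top\mathbf u$ over $\lambda_1$. Since $y_1=\sigma(u_1)$, the result is
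$$c_1'y_1+\sum_{j>1}\lambda_j(u_j+a_{j1}y_1).$$
The coefficient of $\lambda_2$ is now the input of the second unit. Maximizing over $\lambda_2,\dots,\lambda_b$ in turn gives
$$h_{P(\mathbf c')}(\mathbf u)=\sum_i c_i'y_i.$$
Take $P_0=P(\mathbf c)$ and $P_j=P(\mathbf c+\mathbf e_j)$. $\square$

**Lemma 3.** *Let $P\subset\mathbb R^b$ be a simple $b$-dimensional polytope with $\nu$ vertices. Then $h_P$ is a signed sum of at most $2^b\nu$ maxima, each of at most $b+1$ linear functions.*

**Proof.** Choose a linear function $\xi$ that is nonconstant on every edge of $P$. At a vertex $\mathbf v$, take the $b$ edge vectors leaving $\mathbf v$, and let $I(\mathbf v)\subseteq[b]$ index those on which $\xi$ is negative. Reverse these vectors, obtaining a basis $\mathbf r_1,\dots,\mathbf r_b$ on which $\xi$ is positive. Put
$$
C_{\mathbf v}=\Big\{\mathbf v+\sum_i t_i\mathbf r_i:\ t_i>0\text{ for }i\in I(\mathbf v),\ \ t_i\ge0\text{ otherwise}\Big\}.
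$$
The Lawrence–Varchenko formula (Varchenko, 1987; Lawrence, 1991) is the pointwise identity
$$
1_P=\sum_{\mathbf v}(-1)^{|I(\mathbf v)|}1_{C_{\mathbf v}}.
\tag{4}
$$
Expand each strict inequality as $1_{t_i>0}=1_{t_i\ge0}-1_{t_i=0}$. This writes $1_{C_{\mathbf v}}$ as a signed sum of at most $2^b$ indicators of closed simplicial cones.

Now multiply (4) by the indicator of $\{\xi\le M\}$, where $M>\max_P\xi$. The left side is unchanged, and each closed cone becomes a nonempty simplex with at most $b+1$ vertices.

Every linear relation among indicators of nonempty polytopes also holds among their support functions. This is the valuation property of the support function (Groemer, 1978). The support function of a simplex is the maximum of one linear function per vertex, which proves the lemma. $\square$

### 3.2 Depth Reduction

We use the following theorem of Zimmermann (2026): for every $n\ge2$, the maximum of $n$ real numbers is computed exactly by a net with two hidden layers, no skip connections and $2^{O(n\log n)}$ units.

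**Lemma 4.** *There is an absolute constant $\gamma\ge1$ with the following property. For every map (2), there is a plain net with input $\mathbf u$, five hidden layers and at most $2^{\gamma b}$ units, whose fifth layer equals $\mathbf y$.*

**Proof.** By Lemmas 2 and 3, all the $y_j$ are linear combinations of a common list of at most $(b+1)4^b$ maxima, each of at most $b+1$ linear functions of $\mathbf u$.

Put $n=\lceil\sqrt{b+1}\,\rceil$. After repeating some arguments, each of these is a maximum of $n$ maxima of $n$ linear functions. It can therefore be computed in four hidden layers with $(n+1)2^{O(n\log n)}=2^{O(b)}$ units. Compute all the maxima in parallel. The fifth layer forms $\sigma(y_j)$, which equals $y_j$ because $y_j\ge0$. $\square$

### 3.3 Proof of Theorem 1 i)

List the units of the given net layer by layer, so that each depends only on the input and on earlier units. Put
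$$b=\max\big\{1,\lfloor\gamma^{-1}\log(T/k)\rfloor\big\}.$$
Then
$$
\frac{\log(2T/k)}{3\gamma}\le b\le T,\qquad 2^{\gamma b}\le\frac{2^\gamma T}{k}.
\tag{5}
$$
Cut the list into $B\le 2T/b$ blocks of at most $b$ units. The new net has $5B$ layers. Layers $5i-4,\dots,5i$ contain the net of Lemma 4 for block $i$. We say that the units of this block are *completed* in layer $5i$.

To each hidden layer whose index is a multiple of $k$, add a copy of every input coordinate and of every unit completed in an earlier layer. A completed unit is nonnegative and needs one rectifier. An input needs two, since $x=\sigma(x)-\sigma(-x)$. Each such layer thus receives at most $3T$ extra units.

We check by induction on $\ell$ that span $k$ suffices. Layer $\ell$ may read the layers with indices from $\max(0,\ell-k)$ to $\ell-1$. This range contains a multiple $\ell_0$ of $k$. The input, and all units completed before $\ell_0$, are linear functions of layer $\ell_0$. Every other unit completed before $\ell$ lies in the range itself. So layer $\ell$ can form its copies and, if it starts a block, the vector $\mathbf u$ for that block. The same argument with $\ell=5B+1$ provides the output.

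By (5), the size is at most
$$
B\,2^{\gamma b}+3T\cdot\frac{5B}{k}
\le\frac{(2^{\gamma+1}+30)\,T^2}{bk}
=O\!\left(\frac{T^2}{k\log(2T/k)}\right).
$$
The depth is $5B=O(T/\log(2T/k))$. $\square$

## 4 Limits of Transformations that Remove Skip Connections

For an integer $q\ge2$, define
$$\tau_q(t)=q\,\sigma(t)+2q\sum_{i=1}^{q-1}(-1)^i\sigma(t-i/q).$$
It maps each of the $q$ equal subintervals of $[0,1]$ affinely onto $[0,1]$. Its $p$-fold iterate $y=\tau_q\circ\dots\circ\tau_q$ does the same on each of the $q^p$ equal subintervals, which we call *laps*. For $s\in\mathbb R$ and $\mathbf x\in\mathbb R^d$, put
$$
F(s,\mathbf x)=\sum_{i=1}^d\sigma\Big(x_i+1-4\,\big|d\,y(s)-i+\tfrac12\big|\Big).
\tag{6}
$$
The function $F$ has a net of depth $p+2$ and size $pq+3d$. The first $p$ layers compute $y$, the next computes the absolute values, and the last computes the summands. The only skip connections lead from $\mathbf x$ to the last layer.

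The value of $y$ selects the coordinate of $\mathbf x$ on which $F$ depends. For $\mathbf x\in(0,1)^d$,
$$
\big|d\,y(s)-i+\tfrac12\big|<\tfrac14
\quad\Longrightarrow\quad
\nabla_{\mathbf x}F(s,\mathbf x)=\mathbf e_i,
\tag{7}
$$
because the $i$-th argument of $\sigma$ is then positive and all the others are negative. For each $i$, the condition in (7) holds on a fraction $1/(2d)$ of every lap.

**Theorem 5.** *Let $d\ge4$, $p\ge1$ and $q\ge2$. Suppose that a net of span $k$ and size $U$ computes a function $g$ with*
$$
\int_{[0,1]^{d+1}}\|\nabla_{\mathbf x}g-\nabla_{\mathbf x}F\|_2^2\;ds\,d\mathbf x<\frac18 .
\tag{8}
$$
*Then*
$$
U>\frac d4\left(\frac{p\log q-1}{k\log\big(1+\frac d{4k}\big)}-2\right).
\tag{9}
$$

### 4.1 Narrow Layers Cannot Come Early

Divide the hidden layers of the net for $g$ into *groups* of $k$ consecutive layers. Append layers of width zero so that all groups are complete and the last group has no units. Let $S_j$ be the number of units in group $j$, and put
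$$R_j=\prod_{\ell=1}^{jk}(w_\ell+1).$$

**Lemma 6.** *Assume (8). If $S_j+1\le d/2$, then $R_j>q^p/2$.*

**Proof.** The *pattern* of a point $(s,\mathbf x)$ is the set of units in the first $jk$ layers that have a positive argument there. The points with a given pattern form a set defined by finitely many strict and weak linear inequalities. On that set the first $jk$ layers are affine. Almost every point is interior to its set and is a point of differentiability of $g$.

*The gradient lies in a small subspace.* A hidden layer after group $j$ reads only group $j$ and later layers. Consequently
$$g=A+G(\mathbf z),$$
where $\mathbf z\in\mathbb R^{S_j}$ collects the units of group $j$, $G$ is some function, and $A$ is an affine function of the input and the first $jk$ layers.

Fix a pattern. On its set, $A$ and the coordinates of $\mathbf z$ are given by affine functions of $(s,\mathbf x)$. Let $V\subseteq\mathbb R^d$ be spanned by their $\mathbf x$-gradients, so that $\dim V\le S_j+1\le d/2$. In the interior of the set, $g$ is locally constant along every $\mathbf x$-direction orthogonal to $V$. Thus $\nabla_{\mathbf x}g\in V$ almost everywhere on the set. Moreover,
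$$
\sum_{i=1}^d\operatorname{dist}(\mathbf e_i,V)^2=d-\dim V\ge\frac d2 .
\tag{10}
$$

*The subspace changes rarely.* Fix $\mathbf x$ and let $s$ run through $[0,1]$. On an open interval where the earlier layers have a constant pattern, the arguments of layer $\ell$ are affine in $s$. Each has at most one isolated zero, so this layer divides the interval into at most $w_\ell+1$ parts. By induction, at most $R_j-1$ points cut $[0,1]$ into open intervals of constant pattern.

Suppose now that $R_j\le q^p/2$. For every $\mathbf x$, at least half of the laps then have a constant pattern on their interior, and hence a single subspace $V$. By (7), (10) and Fubini's theorem, for almost every $\mathbf x$ the mean squared gradient error on each of these laps is at least
$$\frac1{2d}\sum_{i=1}^d\operatorname{dist}(\mathbf e_i,V)^2\ge\frac14 .$$
The integral in (8) is therefore at least $1/8$, a contradiction. $\square$

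### 4.2 Proof of Theorem 5

Put $\psi(S)=k\log(1+S/k)$. This function is increasing and concave, with $\psi(0)=0$, so $\psi(S)/S$ is decreasing. By concavity of the logarithm, group $j$ contributes at most $\psi(S_j)$ to the sum $\sum_\ell\log(w_\ell+1)$.

Let $J$ be the first index with $S_J+1\le d/2$. It exists because the last group is empty. For $j<J$ we have $S_j>d/2-1\ge d/4$, and hence
$$\psi(S_j)\le\frac{4S_j}{d}\,\psi(d/4).$$
Also $\psi(S_J)\le\psi(d/2)\le2\psi(d/4)$. Lemma 6 now gives
$$
p\log q-1<\log R_J\le\sum_{j\le J}\psi(S_j)\le\Big(\frac{4U}{d}+2\Big)\psi(d/4),
$$
which is (9). $\square$

### 4.3 Proof of Theorem 1 ii)

Let $4\le d\le T/7$. Take $q=2$ and $p=\lfloor(T-3d)/2\rfloor$, so that $p\ge2d$. Then $F$ has at most $T$ units and at most $T$ inputs. Since
$$\psi(d/4)\le \frac d{4\ln2}<0.37\,d,$$
we have $1+2\psi(d/4)\le d\le p/2$. So (9) yields
$$
U>\frac{dp}{8\,\psi(d/4)}=\Omega\!\left(\frac{dT}{k\log\big(1+\frac d{4k}\big)}\right).
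\tag{11}
$$
For $T\ge28$, choose $d=\lfloor T/7\rfloor$ and use $1+d/(4k)\le2T/k$. For $T<28$, the claim follows by adjusting the constant, since $\sigma$ itself needs one unit. $\square$

The same function serves for every $k$, and its net has only $O(T)$ nonzero weights. In any competing net, a unit without a nonzero outgoing weight can be deleted. The lower bound therefore also holds for the number of nonzero weights.

## 5 Transformations of Residual Nets and Nets of Limited Span

The residual nets of An et al. (2017) have span two. We next consider the cost of passing from any span $K$ to a smaller span $k$.

**Theorem 7.** *Let $1\le k\le K$.*

*i) A net of span $K$ with $T$ units and $n$ inputs has an equivalent net of span $k$, of the same depth, with at most*
$$T+(\lceil K/k\rceil-1)(T+2n)$$
*units.*

*ii) Fix $0<\varepsilon<1$ and suppose $K\le T^{1-\varepsilon}$. Some net of span $K$, with at most $T$ units and at most $T$ inputs, requires $\Omega_\varepsilon(TK/k)$ units in every equivalent net of span $k$, whatever its depth.*

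**Proof.** i) A value in layer $\ell$ is read by no hidden layer beyond $\ell+K$. Copy it into each existing layer $\ell+jk$ with $0<jk<K$. Each copy, and each unit that needs the value, then finds it within the preceding $k$ layers. A hidden unit costs one rectifier per copy, and an input costs two.

ii) First consider the function $\sum_{i=1}^T\sigma(x_i)$, whose gradients are all the vectors in $\{0,1\}^T$. The gradient of a net (1) of size $U$ lies in $\mathbf a_0$ plus the linear hull of the rows of the matrices $W_{\ell,0}$. This affine space has dimension at most $U$, so this function needs $U\ge T$ at every span. That proves the claim when $K/k<36/\varepsilon$, and also when $T$ is bounded in terms of $\varepsilon$.

Otherwise use (6) with
$$p=K-2,\qquad q=\lfloor T/(2K)\rfloor,\qquad d=\lfloor T/6\rfloor.$$
Its net has size at most $T$ and depth $K$, hence span $K$. For $T$ sufficiently large we have $d\ge4$ and $q\ge T^{\varepsilon/2}\ge2$. Also $p\ge K/3$ and $\psi(d/4)\le k\log T$. Theorem 5 gives
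$$
U>\frac d4\Big(\frac{\varepsilon K}{6k}-3\Big)\ge\frac{\varepsilon dK}{48k}.\qquad\square
$$

A different situation arises when the skip path passes through no rectifier, as in He et al. (2016b). Such an *identity residual net* embeds its input linearly into a state $\mathbf v$. It then applies updates
$$\mathbf v\leftarrow\mathbf v+A_\ell\,\sigma(B_\ell\mathbf v+\mathbf b_\ell)$$
and returns an affine function of the final state. The state is always a linear function of the input and of all earlier rectifiers. So this is a net with full skip connections, and Theorem 1 i) applies.

Conversely, the function (6) with $q=2$ has an identity residual net with $3p+3d$ rectifiers. The state retains $\mathbf x$ while one coordinate iterates $\tau_2$ by the update
$$t\leftarrow t+\sigma(t)+\sigma(-t)-4\sigma(t-\tfrac12).$$
Two more updates write the absolute values and the final sum into coordinates that were initially zero. Hence Theorem 1 ii) also holds for identity residual nets, with a different constant.

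## 6 Comparisons of Plain Nets and Nets with Skip Connections

For a net with $T$ rectifiers and at most $T$ inputs, the worst-case size of the smallest equivalent plain net is as follows.

| Given architecture | Size of the plain net |
|---|---|
| Residual net of span two | $\Theta(T)$ |
| Span $K\le T^{1-\varepsilon}$ | $\Theta_\varepsilon(KT)$ |
| Identity residual net | $\Theta(T^2/\log T)$ |
| Full skip connections | $\Theta(T^2/\log T)$ |

Thus the advantage grows with the distance over which information can travel without passing through a rectifier. It does not require the input dimension to be comparable to $T$. By (11), the gap between full skip connections and plain nets is a factor $\Omega(d/\log d)$ for every $4\le d\le T/7$.

These conclusions differ from the exponential gap suggested by the comparison in An et al. (2017). That comparison rests on their Theorem 1. It asserts that a plain net with $T$ units equals a maximum of affine functions of the input and of one shared hidden layer with $T$ units. This assertion is false, as the function
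$$f(\mathbf x)=-\sigma\Big(\sum_{i=1}^n\sigma(x_i)-1\Big)$$
shows. It has $n+1$ units. For each nonempty $I\subseteq[n]$, it fails to be locally convex on a relatively open part of the hyperplane $\sum_{i\in I}x_i=1$. A maximum of the asserted form is locally convex away from the hyperplanes of its hidden units. It therefore needs at least $2^n-1$ hidden units, which exceeds $n+1$ for $n\ge3$.

The error lies in their Lemma 3, whose proof treats all coordinates of a vector as having the same sign. None of our results relies on it.

## 7 Conclusion

We have determined, up to constant factors, the worst-case cost of restricting a rectifier net with full skip connections to any given span. Skip connections can reduce the size from $\Theta(T^2/\log T)$ to $T$, and can do no more. Connections of bounded length save only a constant factor.

The lower bounds concern exact representation and approximation of gradients. We make no claim for approximation of function values alone. They also need the input dimension to grow, and we leave open whether skip connections give an unbounded advantage in a fixed dimension. Finally, our depth reduction is only by a logarithmic factor. It does not settle whether the maximum of $n$ numbers has exact nets of constant depth and polynomial size.

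## References

An, S., Boussaid, F., Bennamoun, M., and Hu, J. From deep to shallow: Transformations of deep rectifier networks. arXiv:1703.10355, 2017.

Bakaev, E., Brunck, F., Hertrich, C., Stade, J., and Yehudayoff, A. Better neural network expressivity: Subdividing the simplex. *STOC*, 2026.

Brunck, F., Hertrich, C., Rueß, K., Stade, J., and Yehudayoff, A. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

Gribonval, R., Kutyniok, G., Nielsen, M., and Voigtlaender, F. Approximation spaces of deep neural networks. *Constructive Approximation*, 55, 2022.

Groemer, H. On the extension of additive functionals on classes of convex sets. *Pacific Journal of Mathematics*, 75, 1978.

Hanin, B. and Sellke, M. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

Harper, L. H. An $n\log n$ lower bound on synchronous combinational complexity. *Proceedings of the AMS*, 64, 1977.

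He, K., Zhang, X., Ren, S., and Sun, J. Deep residual learning for image recognition. *CVPR*, 2016a.

He, K., Zhang, X., Ren, S., and Sun, J. Identity mappings in deep residual networks. *ECCV*, 2016b.

Huang, G., Liu, Z., van der Maaten, L., and Weinberger, K. Q. Densely connected convolutional networks. *CVPR*, 2017.

Jacot, A. Implicit bias of large depth networks: A notion of rank for nonlinear functions. *ICLR*, 2023.

Lawrence, J. Polytope volume computation. *Mathematics of Computation*, 57, 1991.

Lin, H. and Jegelka, S. ResNet with one-neuron hidden layers is a universal approximator. *NeurIPS*, 2018.

Montúfar, G., Pascanu, R., Cho, K., and Bengio, Y. On the number of linear regions of deep neural networks. *NIPS*, 2014.

Paterson, M. S. and Valiant, L. G. Circuit size is nonlinear in depth. *Theoretical Computer Science*, 2, 1976.

Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.

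Varchenko, A. N. Combinatorics and topology of the disposition of affine hyperplanes in real space. *Functional Analysis and Its Applications*, 21, 1987.

Zimmermann, J. P. Two hidden layers suffice: The caterpillar net. arXiv:2610.26795, 2026.
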